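# Sharp Limits on Learned Fourier Features for Shift-Invariant Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A shift-invariant kernel matrix on $n$ points can be approximated to spectral error $O(n/l)$ by compressing about $l^2$ random Fourier features into $l$ data-dependent ones. We ask whether learning the frequencies can shrink the wide first stage. For every kernel whose spectral measure has no atoms, we show that the best worst-case error with $d$ complex exponentials and $l$ outputs, divided by $n$, is $(1+o(1))\max\{1/(2\sqrt d),\,1/(l+1)\}$ as $d\to\infty$. Independent random frequencies attain this value, so learned ones cannot improve even its constant. For data with polynomial tails and sufficiently smooth kernels, we further show that every nonzero function in the kernel's Hilbert space has the same best Fourier approximation rate. In that setting, with the input distribution known, this determines up to constants how many frequencies minimax-optimal regression needs.

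## 1 Introduction

Explicit feature maps turn kernel methods into linear ones, and their width governs the cost of training and prediction. For shift-invariant kernels the standard map is Random Kitchen Sinks (RKS) [Rahimi and Recht, 2007]. With $d$ random frequencies it approximates an $n\times n$ kernel matrix to spectral error $O(n/\sqrt d)$.

Chen, Yang, King and Lyu [2015] added a data-dependent linear stage that reduces the $d$ features to $l$, with error $O(n/\sqrt d+n/l)$. They concluded that $l$ of their features are worth about $l^2$ conventional ones. That conclusion compares upper bounds, and their map still evaluates about $l^2$ Fourier features at every point. Many methods choose frequencies more carefully, by quasi-Monte Carlo rules, by leverage scores or by optimization. A rank argument does not prevent any of them from reaching error $O(n/l)$ with only $O(l)$ frequencies.

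In this paper we determine what the best choice of frequencies can achieve. Our contributions are as follows.

- First, we find the worst-case error of two-stage maps, including its leading constant, for every kernel with an atomless spectral measure in every dimension (Theorem 1). Asymptotically, $l^2/4$ complex exponentials are necessary and sufficient to match the best $l$ features in the worst case. The lower bound holds for frequencies that depend arbitrarily on the data, and for data-independent features of any form.
- Second, we show that the quadratic gap occurs on natural distributions. For polynomially tailed data and sufficiently smooth kernels, frequencies tuned to a target function improve on one fixed choice by at most a target-dependent constant, for every nonzero target in the Hilbert space (Theorem 2). For the Gaussian kernel on high-dimensional Gaussian data, at suitable polynomial widths, no hidden layer of any activation beats RKS by more than a constant (Theorem 4).
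- Third, we treat regression with a known input distribution, source exponent $r\ge 1/2$ and capacity exponent $\gamma<1$. The minimax rate is attained with $O(n^{2r\gamma/(2r+\gamma)})$ frequencies. For $1/2<r\le1$ this is polynomially fewer than in [Rudi and Rosasco, 2017]. Under the tail and smoothness assumptions above, this many are also necessary, even if they are learned from the labels (Theorem 3).

Section 2 reviews earlier work. Section 3 gives the maps and their analysis, Section 4 treats Gaussian data, and Section 5 concludes.

**Notation.** The kernel $k(x-y)$ on $\mathbb R^m$ is real, continuous and positive definite, with $k(0)=1$. Its spectral measure is $\rho$ and its complex reproducing kernel Hilbert space is $\mathcal H$. We write $e_\omega(x)=e^{i\omega\cdot x}$ and $k_y=k(\cdot-y)$.

For a data distribution $\mu$, let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$ and let $\mathbf K=\mathbf K_\mu$ be the integral operator of $k$ on that space. If $\mu$ is the empirical distribution of $n$ points, $\mathbf K$ corresponds to the kernel matrix divided by $n$. It has trace one, eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $\phi_j$. We put $\tau_\mu(q)=\sum_{j>q}\lambda_j$ and write $\mathbf K_l$ for the rank-$l$ truncation. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

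## 2 Related Work

### 2.1 Fourier Feature Maps

By Bochner's theorem, $\mathbf K=\mathbb E_{\omega\sim\rho}\,e_\omega e_\omega^*$, and RKS replaces the expectation by a sample mean. Variants use structured frequencies [Le et al., 2013], quasi-Monte Carlo points [Yang et al., 2014], leverage sampling [Bach, 2017; Avron et al., 2017] or data-dependent selection [Agrawal et al., 2019]. A linear second stage appears in [Hamid et al., 2014], where it is data-independent, and in [Chen et al., 2015; Ghashami et al., 2016], where it is learned.

For regression with smooth targets, the feature counts of Rudi and Rosasco [2017] exceed those of the Nyström method [Rudi et al., 2015]. Defilippis et al. [2024] sharpen them for independent features that satisfy a concentration assumption on the eigenfunctions. The exponent in Theorem 3 also arises in their analysis. We need no such assumption, and our lower bound allows arbitrary frequencies.

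### 2.2 Lower Bounds

The lower bounds of Avron et al. [2017] and Honorio and Li [2017] concern independently sampled frequencies. Dimension bounds such as those of Kamath et al. [2020] hold for all linear methods, so they cannot separate Fourier features from other features.

Our proofs use several known ideas. Lemma 1 is a form of the trace–rank inequality [Alon, 2009]. Its application to exponential sums is related to the leverage bounds for Fourier-sparse functions in [Erdélyi et al., 2020]. The band-limited window in Theorem 2 comes from the depth separation of Eldan and Shamir [2016], who apply it to a specially constructed target. The cube decomposition in Lemma 3 follows Birman and Solomyak [1977]. Theorem 4 uses the classical flattening bound for tensor rank.

## 3 Two-Stage Feature Maps

We first define the maps and give two algorithms. We then analyze kernel approximation and regression, and compare costs.

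### 3.1 Methods and Algorithms

A *two-stage map of widths $(d,l)$* consists of functions $u_1,\dots,u_d\in L^2(\mu)$ and $l$ linear combinations $g_1,\dots,g_l$ of them. Its *error* is $\|\mathbf K-\widetilde{\mathbf K}\|$, where $\widetilde{\mathbf K}=\sum_j g_jg_j^*$. On a data set, this is the spectral error of [Chen et al., 2015] divided by $n$.

The linear combinations may always depend on $\mu$. We consider two kinds of first stage.

- A *Fourier* first stage has $u_i=e_{\omega_i}$, with frequencies that depend arbitrarily on $\mu$. Let $\mathcal E_F(d,l)$ be the supremum, over finite data sets with repetitions allowed, of the infimum of the error.
- An *oblivious* first stage consists of arbitrary functions drawn from a law that does not depend on $\mu$. Let $\mathcal E_O(d,l)$ be the infimum, over such laws, of the worst-case expected error on finite data sets.

A real map built from sines and cosines of $d/2$ frequencies is a Fourier map of width $d$, so our lower bounds cover it. Our constructions become real if the negated frequencies are added, which doubles $d$.

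> **Algorithm 1: Random frequencies**
>
> **Input:** $\mu$, $k$, widths $d$ and $l$.
> 1. Draw $\omega_1,\dots,\omega_d$ independently from $\rho$.
> 2. Let $\mathbf P$ be the orthogonal projection in $L^2(\mu)$ onto the span of the $e_{\omega_i}$.
> 3. Output $g_j=\sqrt{\lambda_j}\,\mathbf P\phi_j$ for $j\le l$, so that $\widetilde{\mathbf K}=\mathbf P\mathbf K_l\mathbf P$.

> **Algorithm 2: Selected frequencies**
>
> **Input:** $\mu$, $k$, widths $d$ and $l$.
> 1. Take the frequencies of Lemma 2 below with $q=\lfloor d/c_0\rfloor$.
> 2. Run steps 2 and 3 of Algorithm 1.

These algorithms identify the attainable widths. They use the eigenfunctions of $\mathbf K$, and we do not claim that the maps are cheap to construct.

### 3.2 Kernel Approximation Analysis

We use the following consequence of the main sampling theorem of Dolbeault, Krieg and Ullrich.

**Proposition 1.** [Dolbeault et al., 2023] *There is an absolute integer $c_0$ with the following property. Let $\mathcal F$ be a separable reproducing kernel Hilbert space whose kernel has finite trace with respect to a measure $\rho$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of its integral operator. For every $q\ge1$ and $\varepsilon>q^{-1}\sum_{j>q}\lambda_j$, there are $c_0q$ points such that every $F$ in the unit ball of $\mathcal F$ that vanishes at them satisfies $\int|F|^2d\rho\le\varepsilon$.*

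Our worst-case lower bounds come from a lemma about approximating all columns of a kernel matrix within one space.

**Lemma 1.** *Let $\nu$ be uniform on a finite set, and let $V$ be a space of functions of dimension at most $d$. For each $y$ in the set choose $g_y\in V$, and put*
$$D_y=\big(|1-g_y(y)|^2+\|k_y-g_y\|_\nu^2\big)^{1/2}.$$
*Then, for $y\sim\nu$,*
$$\mathbb E D_y^2\ge\frac{\tau_\nu(d)^2}{d+1},\qquad \mathbb E D_y\ge\frac1{\sqrt{d+1}}-\|\mathbf K_\nu\|_F. \tag{1}$$

*Proof.* Let $\psi_i$ be an orthonormal basis of the image of $V$ in $L^2(\nu)$, and let $\mathbf P$ be the projection onto it. Put $h_y=\sum_i|\psi_i(y)|^2$. Then $\mathbb Eh_y\le d$, and $|(\mathbf Pf)(y)|\le\sqrt{h_y}\,\|f\|_\nu$ for every $f$. Since
$$1-(\mathbf Pk_y)(y)=(1-g_y(y))+(\mathbf P(g_y-k_y))(y),$$
the Cauchy–Schwarz inequality gives
$$|1-(\mathbf Pk_y)(y)|\le\sqrt{1+h_y}\;D_y. \tag{2}$$

We have $\mathbb E(\mathbf Pk_y)(y)=\operatorname{Tr}(\mathbf P\mathbf K_\nu)\le1-\tau_\nu(d)$. Averaging (2) and applying Cauchy–Schwarz again proves the first bound.

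Since $|(\mathbf Pk_y)(y)|\le\sqrt{h_y}\,\|k_y\|_\nu$, Eq. (2) also gives $D_y\ge(1+h_y)^{-1/2}-\|k_y\|_\nu$. Jensen's inequality and $\mathbb E\|k_y\|_\nu^2=\|\mathbf K_\nu\|_F^2$ prove the second bound. □

**Theorem 1.** *Suppose that $\rho$ has no atoms. For all $m,d,l\ge1$, both $\mathcal E=\mathcal E_F$ and $\mathcal E=\mathcal E_O$ satisfy*
$$\max\Big\{\frac1{2\sqrt{d+1}},\frac1{l+1}\Big\}\le\mathcal E(d,l)\le(1+Cd^{-1/10})\max\Big\{\frac1{2\sqrt d},\frac1{l+1}\Big\}, \tag{3}$$
*where $C$ is absolute. The expected error of Algorithm 1 obeys the upper bound for every $k$ and every $\mu$.*

*Proof.* **Lower bound.** If $x,x'$ are independent $\mathcal N(0,R^2\mathbf I)$ vectors, then
$$\mathbb E\,k(x-x')^2=\iint e^{-R^2|\omega-\omega'|^2}d\rho(\omega)\,d\rho(\omega').$$
This tends to zero as $R\to\infty$ because $\rho$ has no atoms. So for every $N$ there are $N$-point sets whose kernel matrices are arbitrarily close to the identity.

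Taking $N=l+1$ gives the bound $1/(l+1)$, because $\widetilde{\mathbf K}$ has rank at most $l$. Taking $N$ large gives uniform distributions $\nu$ with $\tau_\nu(d)$ arbitrarily close to $1$ and $\|\mathbf K_\nu\|_F$ arbitrarily close to $0$.

Let $V$ be the span of the first stage, and consider data of the form $\mu=\frac12\delta_y+\frac12\nu'$. The operator $\mathbf K$ maps the normalized indicator of $y$ to $\sqrt{\mu(\{y\})}\,k_y$, while $\widetilde{\mathbf K}$ maps it into $V$. Since $\mu(\{y\})\ge1/2$,
$$\|\mathbf K-\widetilde{\mathbf K}\|\ge\frac12\inf_{g\in V}\big(|1-g(y)|^2+\|k_y-g\|_{\nu'}^2\big)^{1/2}. \tag{4}$$

For an oblivious first stage, take $\nu'=\nu$ and $y\sim\nu$. By (1) and (4), for every realization of $V$ the error averaged over $y$ is at least $\frac12((d+1)^{-1/2}-\|\mathbf K_\nu\|_F)$. Hence some fixed $y$ has at least this expected error.

For a Fourier first stage, put the atom at $0$ and let $\nu'$ be the law of $x-x'$, with $x,x'\sim\nu$ independent. Whatever the frequencies are, $V$ is invariant under translation. For $g\in V$ we may therefore apply Lemma 1 with $g_y=g(\cdot-y)$, and then
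$$\mathbb ED_y^2=|1-g(0)|^2+\|k-g\|_{\nu'}^2.$$
Thus every Fourier map on this data set satisfies
$$\|\mathbf K-\widetilde{\mathbf K}\|\ge\frac{\tau_\nu(d)}{2\sqrt{d+1}}. \tag{5}$$
Letting $N\to\infty$ completes both lower bounds.

**Upper bound.** Put $z_j=e_{\omega_j}$ and $\boldsymbol\Delta=d^{-1}\sum_jz_jz_j^*-\mathbf K$. The $z_j$ are unit vectors, so $\mathbb E\|\boldsymbol\Delta\|_F^2\le1/d$. They lie in the range of $\mathbf P$, so
$$(\mathbf I-\mathbf P)\mathbf K=-(\mathbf I-\mathbf P)\boldsymbol\Delta,\qquad \mathbf K-\widetilde{\mathbf K}=(\mathbf P\boldsymbol\Delta\mathbf P-\boldsymbol\Delta)+\mathbf P(\mathbf K-\mathbf K_l)\mathbf P. \tag{6}$$
Also $\lambda_{l+1}\le1/(l+1)$.

Set $t=d^{-2/5}$. If $1/(l+1)\ge t$, then (6) bounds the expected error by
$$\frac2{\sqrt d}+\frac1{l+1}\le\frac{1+2d^{-1/10}}{l+1}.$$
Assume from now on that $1/(l+1)<t$.

Let $\boldsymbol\Pi$ project onto the eigenfunctions with eigenvalue at least $t$, and let $\boldsymbol\Pi'=\mathbf I-\boldsymbol\Pi$. Define $\mathbf N=\boldsymbol\Pi'\boldsymbol\Delta\boldsymbol\Pi$ and $\mathbf S=\boldsymbol\Pi'\boldsymbol\Delta\boldsymbol\Pi'$. The first identity in (6) gives $\|(\mathbf I-\mathbf P)\boldsymbol\Pi\|\le\|\boldsymbol\Delta\|/t$.

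For a unit vector $v$, put
$$v_0=(\mathbf I-\mathbf P)v,\qquad v_1=\boldsymbol\Pi\mathbf Pv,\qquad v_2=\boldsymbol\Pi'\mathbf Pv.$$
Their squared norms sum to one, and
$$v^*(\boldsymbol\Delta-\mathbf P\boldsymbol\Delta\mathbf P)v=2\operatorname{Re}v_0^*\boldsymbol\Delta(v_1+v_2)+v_0^*\boldsymbol\Delta v_0.$$
Replacing $v_0$ by $\boldsymbol\Pi'v_0$ changes the right side by at most $4\|\boldsymbol\Delta\|^2/t$. Its absolute value is therefore at most
$$\|\mathbf N\|(\|v_0\|^2+\|v_1\|^2)+3\|\mathbf S\|+4\|\boldsymbol\Delta\|^2/t.$$
Since $\lambda_{l+1}<t$, we also have $0\le v^*\mathbf P(\mathbf K-\mathbf K_l)\mathbf Pv\le\|v_2\|^2/(l+1)$. Hence
$$\|\mathbf K-\widetilde{\mathbf K}\|\le\max\Big\{\|\mathbf N\|,\frac1{l+1}\Big\}+3\|\mathbf S\|+\frac{4\|\boldsymbol\Delta\|^2}{t}. \tag{7}$$
The last term has expectation at most $4d^{-3/5}$.

To bound $\mathbf N$, put $b_j=\boldsymbol\Pi z_j$, $c_j=\boldsymbol\Pi'z_j$ and $\mathbf X_j=c_jb_j^*$. The $\mathbf X_j$ are independent and centered, and $\mathbf N=d^{-1}\sum_j\mathbf X_j$. Because $\|b_j\|^2+\|c_j\|^2=1$, we have $\|\mathbf X_j\|\le1/2$. Therefore
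$$\|\mathbf N\|^2\le\frac1{4d}+\|\mathbf W\|,\qquad \mathbf W=\frac1{d^2}\sum_{i\ne j}\mathbf X_i^*\mathbf X_j.$$
Two summands of $\mathbf W$ are uncorrelated unless they have the same unordered pair of indices. So
$$\mathbb E\|\mathbf W\|_F^2\le\frac2{d^2}\,\mathbb E|c_1^*c_2|^2=\frac2{d^2}\operatorname{Tr}\big[(\boldsymbol\Pi'\mathbf K)^2\big]\le\frac{2t}{d^2}.$$
Thus $\|\mathbf N\|\le1/(2\sqrt d)+\|\mathbf W\|^{1/2}$, where $\mathbb E\|\mathbf W\|^{1/2}=O(d^{-3/5})$.

Finally, $\mathbf S=d^{-1}\sum_j\mathbf Y_j$ with $\mathbf Y_j=c_jc_j^*-\boldsymbol\Pi'\mathbf K$. These are independent and centered, with $\operatorname{Tr}\mathbf Y_j^4\le2$ and $\mathbb E\mathbf Y_j^2\preccurlyeq\boldsymbol\Pi'\mathbf K$. Expand the fourth power and use $\operatorname{Tr}(\mathbf{ABAB})\le\operatorname{Tr}(\mathbf A^2\mathbf B^2)$ for Hermitian operators. This gives
$$\mathbb E\operatorname{Tr}\mathbf S^4\le2d^{-3}+3td^{-2},$$
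so $\mathbb E\|\mathbf S\|=O(d^{-3/5})$. Taking expectations in (7) proves the upper bound. □

**Remark.** Eq. (5) holds for every shift-invariant kernel and also applies to bounded data. For the Gaussian, Laplacian and Cauchy product kernels, let $\nu$ be uniform on $\{0,1\}^m$ and put $\kappa=k(1,0,\dots,0)\in(0,1)$. Then $\tau_\nu(d)\ge1-d\,((1+\kappa)/2)^m$. So on data in $\{-1,0,1\}^m$, no choice of frequencies beats the Monte Carlo rate until $d$ is exponential in $m$.

Chen et al. [2015] noted such a limitation for quasi-Monte Carlo rules, and (5) shows that all Fourier maps share it. They also observed that data-independent compression did not help in their experiments. The bound on $\mathcal E_O$ shows that it cannot help in the worst case.

The hard data sets above contain a heavily repeated point. We next study smooth distributions, under the following assumption.

**Assumption (H).** The density of $\mu$ lies between two positive multiples of $(1+|x|)^{-a}$, where $a>m$. The measure $\rho$ has a density bounded by a multiple of $(1+|\omega|)^{-b}$, where $b>a$. We set $\gamma=m/a\in(0,1)$.

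This covers every multivariate Student distribution with the Gaussian kernel, the Cauchy kernel or a sufficiently smooth Matérn kernel. Under (H), implied constants may depend on $k$ and $\mu$. Errors are measured under $\mu$ itself, so they describe accuracy on new points.

We also enlarge the first stage. For $0\le s<m$, a *feature of order $s$* is a function in $L^2(\mu)$ of the form $e_\omega(x)\sigma(\mathbf Ax)$, with $\mathbf A\in\mathbb R^{s\times m}$ and $\sigma$ arbitrary. Order $0$ gives the Fourier features. Order $1$ includes all square-integrable neurons, with any weights and activations. Let $A_{d,s}(f)$ be the infimum of $\|f-g\|_\mu$ over linear combinations $g$ of $d$ features of order $s$.

**Lemma 2.** *For every $k$, $\mu$, $q\ge1$ and $\varepsilon>\tau_\mu(q)/q$, there are $c_0q$ frequencies whose projection $\mathbf P$ satisfies $\|(\mathbf I-\mathbf P)\mathbf K^{1/2}\|^2\le\varepsilon$. In particular, $\|f-\mathbf Pf\|_\mu^2\le\varepsilon\|f\|_{\mathcal H}^2$ for all $f\in\mathcal H$.*

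*Proof.* The functions $F_h(\omega)=e_\omega^*h$ with $\|h\|_\mu\le1$ form the unit ball of a separable reproducing kernel Hilbert space on the frequency domain. Its integral operator on $L^2(\rho)$ has the same nonzero eigenvalues as $\mathbf K$. Take the points of Proposition 1 as frequencies.

If $\mathbf Ph=0$, then $F_h$ vanishes at these points, so $h^*\mathbf Kh=\int|F_h|^2d\rho\le\varepsilon$. This is the first claim. The second follows because $f=\mathbf K^{1/2}h$ in $L^2(\mu)$ for some $h$ with $\|h\|_\mu\le\|f\|_{\mathcal H}$. □

**Lemma 3.** *Under (H), $\tau_\mu(q)=O(q^{1-1/\gamma})$.*

*Proof.* Write $\mathbf K=\mathbf T\mathbf T^*$, where $\mathbf T:L^2(\rho)\to L^2(\mu)$ has kernel $e^{i\omega\cdot x}$. Then $\tau_\mu(q)$ is the squared Frobenius distance from $\mathbf T$ to the operators of rank at most $q$.

Split both variables into unit cubes centered at $u,v\in\mathbb Z^m$. The pair $(u,v)$ has $(\mu\times\rho)$-mass $O(w_{uv})$, where $w_{uv}=(1+|u|)^{-a}(1+|v|)^{-b}$. Say that it has level $i$ if $2^{-i-1}<w_{uv}\le2^{-i}$. Since $b\gamma>m$, the number of pairs of level $i$ is
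$$O\Big(2^{i\gamma}\sum_v(1+|v|)^{-b\gamma}\Big)=O(2^{i\gamma}).$$

On the pair $(u,v)$, factor
$$e^{i\omega\cdot x}=e^{iv\cdot x}\,e^{i(\omega-v)\cdot u}\,e^{i(\omega-v)\cdot(x-u)}.$$
Keeping $J$ terms of the Taylor series of the last factor gives rank at most $J^m$ and uniform error at most $(m/4)^J/J!=O(2^{-J})$.

Fix an integer $L$ and use $J=(L-i)_+$ at level $i$. The total rank is
$$O\Big(\sum_{i<L}2^{i\gamma}(L-i)^m\Big)=O(2^{L\gamma}),$$
and the squared Frobenius error is
$$O\Big(\sum_{i\ge0}2^{i(\gamma-1)}4^{-(L-i)_+}\Big)=O(2^{L(\gamma-1)}).$$
Choose $2^{L\gamma}$ to be a small multiple of $q$. □

**Theorem 2.** *Assume (H), and let $0\le s<m$.*

*(i) For every nonzero $f\in\mathcal H$, with constants depending on $f$,*
$$A_{d,0}(f)^2=\Theta(d^{-a/m}),\qquad A_{d,s}(f)^2=\Omega(d^{-a/(m-s)}). \tag{8}$$
*The upper bound is attained by frequencies that do not depend on $f$.*

*(ii) The best $l$ unrestricted features have error $\lambda_{l+1}=\Theta(l^{-a/m})$. The best Fourier map of widths $(d,l)$ has error*
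$$\Theta\big(d^{-a/(2m)}+l^{-a/m}\big), \tag{9}$$
*which Algorithm 2 attains. A first stage of order $s$ needs $d=\Omega(l^{2-2s/m})$ to reach error $O(\lambda_{l+1})$.*

*Proof.* (i) The upper bound follows from Lemmas 2 and 3.

For the lower bound, let $\|\cdot\|_2$ be the Lebesgue $L^2$ norm and let $\hat f$ be the unitary Fourier transform. Since $\rho$ has a bounded density, $\|f\|_2<\infty$. Choose a radius $B$ and a number $\eta>0$ such that
$$\int_S|\hat f|^2\le\tfrac12\|f\|_2^2\quad\text{whenever}\quad\operatorname{vol}(S\cap\{|\xi|\le B\})\le\eta. \tag{10}$$
Let $w$ be a Schwartz function with $w(0)=1$ and with $\hat w$ supported in the unit ball. Put $w_R(x)=w(x/R)$. By dominated convergence, $\|fw_R-f\|_2\le\|f\|_2/5$ for all $R\ge R_0$, for some $R_0\ge1$.

For $R\ge1$,
$$|w_R(x)|^2\le C(1+|x|/R)^{-a}\le CR^a(1+|x|)^{-a}.$$
By (H), it follows that
$$\|hw_R\|_2^2\le C'R^a\|h\|_\mu^2\qquad\text{for all }h\in L^2(\mu). \tag{11}$$

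Let $g$ be a combination of $d$ features of order $s$. Each feature is a tempered distribution, because it lies in $L^2(\mu)$. Its Fourier transform is supported on $\omega+\operatorname{rowspan}(\mathbf A)$, an affine subspace of dimension at most $s$.

The transform of $gw_R$ is therefore supported on the union $S$ of the $1/R$-neighborhoods of $d$ such subspaces. Inside the ball of radius $B$, this set has volume at most $d(2B)^s(2/R)^{m-s}$. Take $R=C_fd^{1/(m-s)}$, with $C_f\ge R_0$ large enough that this volume is at most $\eta$. Plancherel's theorem and (10) give
$$\|(f-g)w_R\|_2\ge\|\hat f\|_{L^2(S^c)}-\|fw_R-f\|_2\ge\Big(\frac1{\sqrt2}-\frac15\Big)\|f\|_2\ge\frac{\|f\|_2}2.$$
By (11), $\|f-g\|_\mu^2=\Omega(R^{-a})$, which proves (8).

(ii) Lemma 3 gives $\lambda_{2q}\le\tau_\mu(q)/q=O(q^{-1/\gamma})$. Conversely, Lemma 2 and the lower bound in (8), applied to one fixed $f$, give $\tau_\mu(q)=\Omega(q^{1-1/\gamma})$. By Lemma 3 there is then an integer $M$ with $\tau_\mu(Mq)\le\tau_\mu(q)/2$ for all $q$. Hence $\lambda_q\ge\tau_\mu(q)/(2Mq)=\Omega(q^{-1/\gamma})$.

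Algorithm 2 has error at most $2\|(\mathbf I-\mathbf P)\mathbf K\|+\lambda_{l+1}$. Since $\|\mathbf K\|\le1$, Lemmas 2 and 3 give the upper bound in (9).

Every map has error at least $\lambda_{l+1}$, by rank. Applying $\mathbf K-\widetilde{\mathbf K}$ to $\phi_1$ shows that a map of order $s$ also has error at least $\lambda_1A_{d,s}(\phi_1)$. Since $\phi_1\in\mathcal H$, part (i) gives the remaining claims. □

Under (H), then, the best error with $d$ Fourier features is of the order of the square root of the best error with $d$ unrestricted features. Some assumption on the data is needed. For a periodic kernel and uniform data on a period, the eigenfunctions are exponentials and there is no gap.

### 3.3 Impact on Learning Tasks

We observe $n$ independent pairs $(x_i,y_i)$ with $x_i\sim\mu$, regression function $f_*(x)=\mathbb E[y\mid x]$, and $\mathbb E[y^2\mid x]\le B^2$. The usual source and capacity conditions are
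$$f_*=\mathbf K^rh\ \text{ with }\ \|h\|_\mu\le1,\qquad\lambda_j=O(j^{-1/\gamma}), \tag{12}$$
where $r\ge1/2$ and $0<\gamma<1$. The minimax rate for the excess squared risk under such conditions is $n^{-2r/(2r+\gamma)}$ [Caponnetto and De Vito, 2007; Blanchard and Mücke, 2018].

**Theorem 3.** *Let $l=\lceil n^{\gamma/(2r+\gamma)}\rceil$.*

*(i) Assume (12), for any shift-invariant kernel and any known $\mu$. Run Algorithm 2 with $d=c_0\lceil l^{2r}\rceil$. There is a linear predictor $\hat f$ on its $l$ features, computed from the sample, with*
$$\mathbb E\|\hat f-f_*\|_\mu^2=O(n^{-2r/(2r+\gamma)}).$$

*(ii) Assume (H), and fix any nonzero $f_*$ satisfying (12). Suppose that an estimator outputs a combination of at most $d$ features of order $s$, chosen in any way from the inputs and labels. If it attains this rate, then $d=\Omega(l^{2r(1-s/m)})$, with a constant depending on $f_*$.*

*In particular, under (H) and with $\mu$ known, the number of frequencies needed is $\Theta(n^{2r\gamma/(2r+\gamma)})$.*

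*Proof.* (i) Let $W$ be the span of the output features, and let $\psi_j$ be an orthonormal basis of $W$ in $L^2(\mu)$. Define
$$\hat f=\sum_j\Big(\frac1n\sum_{i=1}^ny_i\overline{\psi_j(x_i)}\Big)\psi_j.$$
Each coefficient is an unbiased estimate of $\psi_j^*f_*$ with variance at most $B^2/n$. So the expected error is at most $\operatorname{dist}_\mu(f_*,W)^2+B^2l/n$.

Let $f_l$ be the projection of $f_*$ onto $\phi_1,\dots,\phi_l$. Then
$$\|f_*-f_l\|_\mu^2\le\lambda_{l+1}^{2r}=O(l^{-2r/\gamma}).$$
Since $r\ge1/2$ and $\|\mathbf K\|\le1$, we have $f_l=\mathbf K^{1/2}h'$ with $\|h'\|_\mu\le1$. By (12), $\tau_\mu(q)/q=O(q^{-1/\gamma})$. Lemma 2 with $q=\lceil l^{2r}\rceil$ therefore gives
$$\|f_l-\mathbf Pf_l\|_\mu^2=O(l^{-2r/\gamma}).$$
As $\mathbf Pf_l\in W$, the expected error is $O(l^{-2r/\gamma}+l/n)$, which is the stated rate.

(ii) We have $f_*\in\mathcal H$. By (8), every possible output has squared error $\Omega(d^{-a/(m-s)})$. The target rate is $\Theta(l^{-2ra/m})$, and comparing the two gives the claim. □

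For $r=1$, a model with $l$ trained coefficients attains the minimax rate. Under (H), it needs order $l^2$ frequencies, however they are learned. The ratio proposed in [Chen et al., 2015] is thus the correct one for generalization in this setting, and it becomes $l$ versus $l^{2r}$ in general.

### 3.4 Computation Analysis

Prediction with a Fourier map costs $O(md)$ once the second stage is folded into the weights. The cost of fitting is governed by the number of trained coefficients. Table 1 compares the two widths.

| Method | Frequencies | Trained coefficients |
|---|---|---|
| RKS [Rudi and Rosasco, 2017] | $1+\gamma(2r-1)$ | $1+\gamma(2r-1)$ |
| Leverage sampling [Rudi and Rosasco, 2017] | $\gamma+2r-1$ | $\gamma+2r-1$ |
| Algorithm 2 | $2r\gamma$ | $\gamma$ |
| Lower bound for Fourier models, under (H) | $2r\gamma$ | |

*Table 1: Widths for the minimax rate when $1/2\le r\le1$. An entry $\theta$ means $n^{\theta/(2r+\gamma)}$, up to logarithms in the first two rows. The maps in the second and third rows depend on $\mu$.*

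Algorithm 2 lowers the frequency exponent of the second row by $(2r-1)(1-\gamma)/(2r+\gamma)$. For $r=1$ and $\gamma=1/2$, it uses $n^{2/5}$ frequencies and $n^{1/5}$ coefficients, against $n^{3/5}$ of each.

The table does not count the cost of constructing the map, and Proposition 1 is an existence statement. Independent leverage sampling gives the conclusion of Lemma 2, up to a constant factor and with constant probability, from $O(q\log q)$ frequencies [Bach, 2017].

## 4 Evaluation on Gaussian Data

We report no experiments. Instead we prove a bound for a standard synthetic benchmark, which has light tails and is not covered by (H). A *ridge function* is a function $\sigma(\theta\cdot x)$ in $L^2(\mu)$, with $\sigma$ complex-valued and otherwise arbitrary. Fourier features and square-integrable neurons are examples.

**Theorem 4.** *Let $\mu=\mathcal N(0,\mathbf I_m)$ and $k(x-y)=\exp(-|x-y|^2/(2m))$. Let $1\le p<m$ and $d=\lfloor\frac12\binom mp\rfloor$. Every two-stage map whose first stage consists of $d$ ridge functions has error at least*
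$$\frac{(2p)^{-p}}{50\sqrt d}. \tag{13}$$

*Proof.* Apply $\mathbf K-\widetilde{\mathbf K}$ to the constant function $1$. The error is at least the distance from
$$f=\mathbf K1=\mathbb E_{\omega\sim\mathcal N(0,\mathbf I/m)}\,e^{-|\omega|^2/2}e_\omega$$
to the sums of $d$ ridge functions.

Let $\mathbf C_j(h)=\mathbb E[h(x)\mathrm{He}_j(x)]$ be the Hermite coefficient tensor of order $j$. We use three standard facts:

- $\|h\|_\mu^2=\sum_j\|\mathbf C_j(h)\|_F^2/j!$.
- For a ridge function in direction $\theta$, the tensor $\mathbf C_j$ is a multiple of $\theta^{\otimes j}$.
- $\mathbf C_j(e_\omega)=e^{-|\omega|^2/2}(i\omega)^{\otimes j}$.

With $\xi$ a standard Gaussian vector, the third fact gives
$$\mathbf C_{2p}(f)=(-1)^p\Big(\frac m{m+2}\Big)^{m/2}(m+2)^{-p}\;\mathbb E\,\xi^{\otimes2p}.$$

View tensors of order $2p$ as $m^p\times m^p$ matrices, and keep the rows and columns indexed by tuples with distinct entries. A sum of $d$ ridge functions gives a matrix of rank at most $d$. An entry of $\mathbb E\,\xi^{\otimes2p}$ is $1$ if its two tuples form the same set, and $0$ otherwise. That matrix therefore has $N=\binom mp$ singular values equal to $p!$.

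We have $(m/(m+2))^{m/2}\ge e^{-1}$ and $\binom{2p}p\le4^p$. By the Eckart–Young theorem, the squared distance is at least
$$\frac{(N-d)\,(p!)^2}{e^2(m+2)^{2p}(2p)!}\ge\frac{N}{2e^2\,4^p(m+2)^{2p}}.$$
Finally, $N\ge(m/p)^p$, $(m+2)^p\le e^2m^p$ and $N\le3d$. So the squared distance is at least $(2p)^{-2p}/(6e^6d)$, which implies (13). □

RKS has expected error at most $1/\sqrt d$. For fixed $p$ and these widths, training the weights and activations of a hidden layer therefore gains at most a factor independent of $m$. By contrast, $O_p(\sqrt d)$ eigenfunction features have smaller error than every such layer.

## 5 Conclusion

For kernels with an atomless spectral measure, we determined the worst-case spectral error of two-stage Fourier maps, including its leading constant, and showed that random frequencies attain it. For polynomially tailed data and sufficiently smooth kernels, every nonzero target in the Hilbert space has the same Fourier approximation rate. With a known input distribution, this fixes the number of frequencies needed for minimax regression.

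Three questions remain open here. We have not shown that the exponents for orders $s\ge1$ are attained. For real sine and cosine maps, the constant in Theorem 1 is determined only within a factor $\sqrt2$. We have also not analyzed the construction of Algorithm 2 from a finite sample.
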